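# Markov Decision Processes with Sure and Multiple Threshold Objectives in Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strategies in finite Markov decision processes that satisfy one objective on every execution and $n$ others with prescribed probabilities. Berthon, Katoen and Winkler gave an EXPTIME algorithm for a sure parity objective with non-strict thresholds on reaching sinks, and left non-sink targets and parity thresholds open. We let every objective be a Boolean combination of reachability and Büchi conditions, and prove three results. (a) The whole set of realizable probability vectors, which need not be closed, is computable in polynomial space, and the threshold problem is PSPACE-complete. (b) The same holds for finite-memory strategies. The memory they need is exponential in the model and the objectives, but only linear in the bit-size of the thresholds. For lower bounds on reachability probabilities, finite memory always suffices. (c) For sure parity and sink targets, the threshold problem is solvable in polynomial time with an oracle for parity games.

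## 1 Introduction

A *Markov decision process* (MDP) models a controller acting in a random environment. Specifications for such a controller often have two parts. A *sure objective* must hold on every execution, including those of probability zero. *Threshold objectives* constrain the probabilities of other events. With $\omega$-regular threshold objectives alone, the achievable thresholds form a polytope [13]. A sure objective can shrink this polytope and remove parts of its boundary. The difficulty is to tell which parts remain.

**Running example.** A sensor holds a measurement, which it can *discard*, *store* or *send*. Sending fails with probability $1/2$, and the sensor then chooses again. After a successful transmission the measurement is also stored with probability $1/2$. Once the measurement has been dealt with, the sensor sleeps forever, and we require that this surely happens.

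Let $x_1$ and $x_2$ be the probabilities of visiting the non-sink states "sent" and "stored". The sure objective bounds the number of attempts, so the realizable vectors are those with
$$0\le x_1<1,\qquad x_1/2\le x_2\le 1-x_1/2 .$$
This is a triangle without its corner $(1,1/2)$.

**This paper.** Berthon, Katoen and Winkler [5, Thm. 4] decide in EXPTIME whether a sure parity objective is compatible with $n$ non-strict reachability thresholds. They assume that the MDP is *clean*, which includes that all targets are sinks. Their witnesses use $2^{\mathrm{poly}(|\Gamma|+nD)}$ memory, where $\Gamma$ is the MDP and $D$ is the bit-size of the thresholds. They ask about non-sink targets and about $n$ parity thresholds.

We treat both extensions at once, through *visit objectives*: Boolean combinations of "visit $F$" and "visit $F$ infinitely often". Any finite conjunction of sure visit objectives is again one such objective. Below, $N$ is the size of the MDP and the objectives.

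| Sure objective | Threshold objectives | Complexity | Memory | Reference |
|---|---|---|---|---|
| parity | 1 parity | NP ∩ coNP | infinite | [6] |
| none | $n$ almost-sure reach | PSPACE-complete | exponential | [18] |
| parity | $n$ sink reach, $\ge$, clean MDP | EXPTIME | $2^{\mathrm{poly}(N+D)}$ | [5] |
| **visit** | **$n$ visit** | **PSPACE-complete** | **infinite** | **Thm. 2** |
| **visit** | **$n$ visit, finite-memory strategies** | **PSPACE-complete** | $2^{\mathrm{poly}(N)}D$ | **Thm. 3** |
| **visit** | **$n$ reach, $\ge$ or $>$** | **PSPACE-complete** | $2^{\mathrm{poly}(N)}D$ | **Thms. 2, 3** |
| **parity** | **$n$ sink reach, $\ge$ or $>$** | **PTIME with parity oracle** | $2^{\mathrm{poly}(N)}D$ | **Thms. 3, 4** |

*Table 1. Earlier results and ours (in bold).*

**Contributions.**

(a) For visit objectives, we compute in polynomial space the exact set of vectors realizable under the sure objective (Section 3). It is a union of exponentially many relatively open polytopes. Strict, non-strict, upper and exact thresholds, as well as lexicographic maxima, can then be decided in PSPACE. The algorithm of [5], run on the MDP that records the visited targets, would only give a doubly exponential time bound.

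(b) We also compute the set realizable with finite memory, which can be much smaller (Section 4). Whenever finite memory suffices, $2^{\mathrm{poly}(N)}D$ modes suffice. Both an exponential factor in $N$ and the factor $D$ are necessary.

(c) For sure parity and sink targets, we replace the Pareto frontier computations of [5] by linear programs (Section 5). This puts the problem in NP ∩ coNP, and in PTIME by the recent polynomial algorithm for parity games [23].

**Related work.** The alternation of projection and pruning, and the role of relative interiors, come from [5]. The alternation resembles facial reduction [8], and Main and Randour [16] study the convex structure of payoff sets without sure objectives. Hardness for PSPACE is due to Randour, Raskin and Sankur [18], who also prove membership for almost-sure multiple reachability.

Our qualitative analysis adapts to Muller conditions the game of Almagor, Kupferman and Velner [1], and the ultra-good end components and growing rounds of Berthon, Randour and Raskin [6]. Further qualitative combinations appear in [4, 10, 12], and timed models in [21]. Counting sign patterns level by level, as in Lemma 8, is an idea familiar from [14].

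Yamauchi and Tei [22] study a single quantitative objective under a sure constraint, for deterministic finite-memory strategies in stochastic games. They obtain memory linear in the bit-size of the rewards. Their lower bound uses the same retry mechanism as ours.

## 2 Preliminaries

### 2.1 MDPs, Strategies, and Objectives

An MDP $\Gamma=(S,Act,\mathbf P)$ has finitely many states and actions and rational transition probabilities. Every state has an enabled action. A *pair* $(s,a)$ consists of a state and an action enabled there, and $\mathrm{Post}(s,a)$ is its set of successors. A *sink* is a state that cannot be left.

A *strategy* $\sigma$ maps histories $s_0a_0\dots s_k$ to distributions over enabled actions. For a given start state, a *$\sigma$-history* is a history of positive probability. An *outcome* is an infinite path all of whose prefixes are $\sigma$-histories. The strategy *uses* a set $E$ of pairs if its outcomes contain only pairs from $E$. It *surely* satisfies an objective if all its outcomes do.

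Objectives depend only on states. Access to past actions therefore adds no power, since conditioning on the past states gives a strategy with the same law on state sequences. A finite mixture of strategies is again a strategy, and each of its outcomes is an outcome of one of them.

A *finite-memory* strategy is, as in [5], a machine with a finite set $Q$ of modes, an initial mode, a deterministic update $Q\times S\to Q$, and a randomized choice of action for each mode and state.

The *limit set* $\inf(\pi)$ is the set of states that occur infinitely often on $\pi$. Let $\mathrm{In}(C)$ be the set of pairs $(s,a)$ with $\{s\}\cup\mathrm{Post}(s,a)\subseteq C$. A nonempty set $C$ is an *$E$-component* if $E\cap\mathrm{In}(C)$ contains a pair for each state of $C$ and makes $C$ strongly connected. When $E$ contains all pairs, we call $C$ an *end component*.

A *visit objective* is a Boolean formula over atoms $\Diamond F$ and $\Box\Diamond F$ with $F\subseteq S$. Parity objectives (the largest priority in the limit set is even) and Rabin and Streett objectives have such formulas of polynomial size.

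### 2.2 Multi-Objectives and Value Sets

An *instance* consists of an MDP, an initial state $s_\iota$ and visit objectives $\Omega_0,\dots,\Omega_n$. Its bit-size is $N$. The *value* of a strategy is $\mathrm{val}(\sigma)=(\Pr^\sigma_{s_\iota}(\Omega_i))_{i=1}^n$. Let $\mathrm{Val}$ be the set of values of strategies that surely satisfy $\Omega_0$. Define $\mathrm{Val}_{\rm fin}$ likewise with finite-memory strategies.

A *query* is a formula
$$\mathtt S(\Omega_0)\wedge\bigwedge_{i=1}^n \mathtt{Pr}_{\sim_i p_i}(\Omega_i),\qquad \sim_i\in\{<,\le,=,\ge,>\},$$
where each $p_i$ is a rational of at most $D\ge1$ bits. A *witness* is a strategy that surely satisfies $\Omega_0$ and whose value meets the thresholds.

We work with *limit instances*. These consist of an MDP with an initial state, a family $\mathcal A$ of sets of states, and a map $f$ from sets of states to $\{0,1\}^n$. The sure objective is $\inf(\pi)\in\mathcal A$, written simply $\mathcal A$. The value of a strategy is the expectation of $f(\inf(\pi))$. Both depend only on the tail of a path.

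The *unfolding* turns an instance into a limit instance. Let $F_1,\dots,F_m$ be the sets occurring in atoms $\Diamond F$. The states of the unfolding are the $(s,U)$, where $U\subseteq\{1,\dots,m\}$ records which of these sets have been visited, the current state included. The states with a given $U$ form a *layer*, of *level* $|U|$.

Each layer has at most $N$ states, and every transition stays in its layer or increases the level. So every limit set lies in one layer and determines the truth of all the $\Omega_i$. This defines $\mathcal A$, which consists of subsets of layers, and $f$. Strategies transfer in both directions, and returning to the original MDP multiplies the number of modes by at most $2^N$.

### 2.3 Existing Results

We write $\operatorname{ri}$ for relative interior and $\operatorname{cl}$ for closure.

**Theorem 1 (Known results).**

1. [2, Ch. 10] Under a strategy using $E$, the limit set is almost surely an $E$-component. Maximal end components are computable in polynomial time.
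2. [2, Ch. 10] For maximizing a reachability probability, one memoryless deterministic strategy is optimal from all states, and the optimal values satisfy the Bellman equations.
3. [15, 17] In a Muller game with $k$ vertices, a player's winning region is computable in space polynomial in $k$, given an oracle for the winning family. She wins from this region with a deterministic strategy having $2^{O(k\log k)}$ modes.
4. [3, 7] Sums, products, comparisons and determinants of rationals are computable in space polylogarithmic in the input length.
5. [19, §6] If $A\subseteq\mathbb R^n$ is nonempty and convex, then $\operatorname{ri}\operatorname{cl}A=\operatorname{ri}A\ne\emptyset$. Moreover $\varepsilon z+(1-\varepsilon)y\in\operatorname{ri}A$ for $z\in\operatorname{ri}A$, $y\in\operatorname{cl}A$ and $0<\varepsilon\le1$. For finite $Y$, the set $\operatorname{ri}\operatorname{conv}Y$ consists of the convex combinations of $Y$ with all weights positive.
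6. [18, Thm. 2] Deciding whether one strategy reaches each of $n$ given sets almost surely is PSPACE-hard.

## 3 Sure and $n$ Threshold Visit Objectives

Our main result is the following.

> **Theorem 2.** Consider instances with visit objectives.
> 1. With $\mathrm{poly}(N)$ work space, one can output at most $2^{\mathrm{poly}(N)}$ systems of strict and non-strict linear inequalities whose solution sets have union $\mathrm{Val}$. Each system defines the relative interior of a polytope.
> 2. Deciding whether a query has a witness is PSPACE-complete.
> 3. In polynomial space, one can decide whether $\mathrm{Val}$ has a lexicographic maximum, and output it if so.

Sections 3.1 and 3.2 describe the value set of an arbitrary limit instance. Section 3.3 shows that, on the unfolding, this description can be computed in polynomial space.

### 3.1 Restrictions and Pruning

**Definition 1 (Restriction).** A *restriction* $R=(E,\mathcal C)$ consists of a family $\mathcal C\subseteq\mathcal A$ of end components and a set $E$ of pairs containing $\mathrm{In}(C)$ for all $C\in\mathcal C$. A strategy is *admissible* for $R$ if it uses $E$, surely satisfies $\mathcal A$, and almost surely has its limit set in $\mathcal C$.

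Let $W(R)$ be the set of states with an admissible strategy. Let $V(R)$ be the set of values of admissible strategies from $s_\iota$. It is convex, by mixing. Let $R_0$ consist of all pairs and all end components in $\mathcal A$. By Theorem 1(1), $V(R_0)=\mathrm{Val}$.

An admissible strategy remains admissible after each of its histories, so it stays in $W=W(R)$. Hence
$$\mathrm{prune}(R)=\big(E\cap\mathrm{In}(W),\ \{C\in\mathcal C: C\subseteq W\}\big)$$
is a restriction with the same admissible strategies as $R$. We call $R$ *pruned* if $R=\mathrm{prune}(R)$ and $s_\iota\in W(R)$.

To compute $W(R)$, we use a game $G(E,T)$ for a set $T$ of states. In state $s$, Even chooses $(s,a)\in E$ and suggests a successor $t\in\mathrm{Post}(s,a)$. She loses if there is no such pair. Odd then chooses the next state $s'\in\mathrm{Post}(s,a)$. The round is *marked* if $s'\ne t$ or $s'\in T$. Even wins if infinitely many rounds are marked and the limit set is in $\mathcal A$.

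This is a Muller game with vertices $(s,\text{mark bit})$ and $(s,a,t)$. Let $\mathrm{Win}(E,T)$ be the set of states from which Even wins.

**Lemma 1.** The following are equivalent.

(i) $s\in\mathrm{Win}(E,T)$.

(ii) Some finite-memory strategy from $s$ uses $E$, surely satisfies $\mathcal A$, and almost surely visits $T$ infinitely often.

(iii) Some strategy $\sigma$ from $s$ uses $E$, surely satisfies $\mathcal A$, and has the property that every $\sigma$-history extends properly to a $\sigma$-history ending in $T$.

*Proof.* Assume (i). A deterministic finite-memory winning strategy of Even induces a strategy in the MDP that uses $E$ and surely satisfies $\mathcal A$. After any history, the continuation in which all suggestions are followed has infinitely many marks, and these are visits to $T$. So $T$ is reachable from every reachable state of the induced finite Markov chain. This gives (ii), and (ii) implies (iii).

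Assume (iii). Even maintains a $\sigma$-history and a proper extension of it ending in $T$. She plays the actions of this extension and suggests its states. After each marked round she chooses a new extension. A mark occurs at the latest when the extension is completed. The play is an outcome of $\sigma$, so she wins. ∎

We need two building blocks for strategies.

*Trials.* An *$\varepsilon$-trial* in an end component $C$ chooses uniformly among the available pairs of $\mathrm{In}(C)$, in phases $k=1,2,\dots$. Phase $k$ is long enough to visit all of $C$ with probability at least $1-\varepsilon2^{-k}$ from every start. The trial *fails* at the end of the first phase that misses a state. It fails with probability at most $\varepsilon$. Every outcome on which it never fails has limit set $C$.

*Tours.* A nonempty set $K\in\mathcal A$ is *$E$-tourable* if $K\subseteq\mathrm{Win}(E\cap\mathrm{In}(K),\{t\})$ for every $t\in K$. A *tour* takes the states $t\in K$ in turn, and follows the corresponding strategy of Lemma 1(ii) until the next visit to $t$. A tour ends almost surely, and every outcome on which it does not end satisfies $\mathcal A$. Touring $K$ forever thus uses finite memory, surely satisfies $\mathcal A$, and almost surely has limit set $K$.

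**Lemma 2.** Let $R=(E,\mathcal C)$ be a restriction, and let $T$ be the union of the $E$-tourable sets that contain a member of $\mathcal C$. Then $W(R)=\mathrm{Win}(E,T)$.

*Proof.* From $s\in\mathrm{Win}(E,T)$, follow Lemma 1(ii) until the play enters an $E$-tourable set $K$ containing some $C\in\mathcal C$. Then alternate tours of $K$ that end in $C$ with $\frac12$-trials in $C$, starting a new tour whenever a trial fails. There are three kinds of outcome:

- It eventually follows a single strategy from Lemma 1(ii).
- It ends with a trial that never fails, so its limit set is $C$.
- It contains infinitely many tours, so its limit set is $K$.

All three satisfy $\mathcal A$, and the second kind has probability one. So $s\in W(R)$.

Conversely, let $\sigma$ be admissible from $s$ and let $h$ be a $\sigma$-history. For a $\sigma$-history $g$, let $K(g)$ be the set of last states of the $\sigma$-histories extending $g$, including $g$ itself. Choose $g$ properly extending $h$ such that $K=K(g)$ is minimal. Then $K(g')=K$ for every $\sigma$-history $g'$ extending $g$.

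By extending $g$ repeatedly we obtain an outcome with limit set $K$, so $K\in\mathcal A$. Each state of $K$ ends some such $g'$. The continuation of $\sigma$ after $g'$ satisfies Lemma 1(iii) for $E\cap\mathrm{In}(K)$ and each $\{t\}\subseteq K$. Hence $K$ is $E$-tourable.

The continuation after $g$ is admissible and stays in $K$, so $K$ contains a member of $\mathcal C$. Thus $g$ ends in $T$, and Lemma 1 gives $s\in\mathrm{Win}(E,T)$. ∎

### 3.2 Projection

Let $R=(E,\mathcal C)$ be pruned and $W=W(R)$. A *policy* $\tau$ assigns to each $s\in W$ either a pair $(s,a)\in E$ or an instruction $\mathrm{stop}_C$ with $s\in C\in\mathcal C$. We require that it stops almost surely from every state of $W$.

Let $y_\tau(s)$ be the expectation of $f(C)$ for the set $C$ with which $\tau$ stops when started in $s$. Put
$$\mathcal P(R)=\operatorname{conv}\{y_\tau(s_\iota):\tau\text{ a policy}\}.$$
A *bound* is a pair $(w,v)\in\mathbb R^n\times\mathbb R^W$ such that
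$$v(s)\ge\sum_{s'}\mathbf P(s,a,s')\,v(s')\quad\text{for }(s,a)\in E,\tag{B1}$$
$$v(s)\ge w\cdot f(C)\quad\text{for }s\in C\in\mathcal C.\tag{B2}$$

**Lemma 3.**

(a) For every bound $(w,v)$, the function $v$ is constant on each $E$-component.

(b) For every bound and every policy, $w\cdot y_\tau\le v$ on $W$. Equality holds if all inequalities (B1) and (B2) are tight.

(c) For every $w$ there is a policy $\tau$ such that $(w,w\cdot y_\tau)$ is a bound.

*Proof.* (a) Let $s$ minimize $v$ on an $E$-component $C$. By (B1), all successors of $s$ under $E\cap\mathrm{In}(C)$ are minimizers too. The claim follows by strong connectivity.

(b) By telescoping, $v(s)-w\cdot y_\tau(s)$ is the expected total slack of the inequalities that $\tau$ uses up to and including its stop.

(c) Choose constants $c$ and $c'>0$ such that $r(C)=(w\cdot f(C)+c)/c'$ lies in $(0,1]$ for all $C$. Consider the MDP on $W$ with the pairs $E$, in which $\mathrm{stop}_C$ leads to a goal with probability $r(C)$ and otherwise to a trap.

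Every state has an admissible strategy, so it can reach a member of $\mathcal C$, and hence the goal. The optimal strategy $\tau$ of Theorem 1(2) therefore reaches the goal with positive probability from every state. So it is a policy. Its values are $(w\cdot y_\tau+c)/c'$, and the Bellman equations yield (B1) and (B2). ∎

By (b), the function in (c) depends only on $w$. We denote it by $v_w$, and call a policy *$w$-optimal* if $w\cdot y_\tau=v_w$ on $W$. In particular, $v_w(s_\iota)=\max_{x\in\mathcal P(R)}w\cdot x$.

**Definition 2 (Projection).** For a bound $(w,v)$, the projection $R^{w,v}$ keeps the pairs for which (B1) is tight and the sets $C\in\mathcal C$ for which (B2) is tight. We write $R^w$ for $R^{w,v_w}$.

By Lemma 3(a), all pairs in $\mathrm{In}(C)$ are tight when $C\in\mathcal C$. So $R^{w,v}$ is a restriction.

**Lemma 4.** Let $\sigma$ be admissible for $R$ from $s_\iota$, and let $(w,v)$ be a bound. Then $w\cdot\mathrm{val}(\sigma)\le v(s_\iota)$, with equality if and only if $\sigma$ is admissible for $R^{w,v}$.

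*Proof.* Let $\Delta(s,a)\ge0$ be the slack in (B1). For all $k$,
$$v(s_\iota)=\mathbb E[v(s_k)]+\sum_{j<k}\mathbb E[\Delta(s_j,a_j)].$$
Almost surely the limit set $C$ belongs to $\mathcal C$, and then $v(s_k)$ eventually equals the constant value $v(C)$. Bounded convergence gives
$$v(s_\iota)-w\cdot\mathrm{val}(\sigma)=\sum_{j\ge0}\mathbb E[\Delta(s_j,a_j)]+\mathbb E[v(C)-w\cdot f(C)].$$
All terms are nonnegative. The sum over $j$ vanishes exactly when every $\sigma$-history contains only tight pairs. The last term vanishes exactly when the limit set is almost surely tight. ∎

**Lemma 5.** If $R$ is pruned, then $\operatorname{cl}V(R)=\mathcal P(R)$ and $\operatorname{ri}\mathcal P(R)\subseteq V(R)$.

*Proof.* Lemma 4, applied to all bounds $(w,v_w)$, gives $V(R)\subseteq\mathcal P(R)$.

Conversely, follow a policy $\tau$ for at most $B$ steps. If it stops with $C$, start an $\varepsilon$-trial in $C$. If it does not stop in time, or if the trial fails, switch to an admissible strategy of the current state. The resulting strategy is admissible. Its value tends to $y_\tau(s_\iota)$ as $B\to\infty$ and $\varepsilon\to0$.

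So the convex set $V(R)$ is dense in $\mathcal P(R)$, and Theorem 1(5) applies. ∎

Let $Z$ be a set of directions, each non-constant on $\mathcal P(R)$, such that every point of $\mathcal P(R)\setminus\operatorname{ri}\mathcal P(R)$ maximizes one of them over $\mathcal P(R)$. Lemmas 4 and 5 give
$$V(R)=\operatorname{ri}\mathcal P(R)\ \cup\ \bigcup_{z\in Z}V(\mathrm{prune}(R^z)).\tag{1}$$
If $V(R^z)$ is nonempty, its closure $\mathcal P(\mathrm{prune}(R^z))$ lies in the face of $\mathcal P(R)$ that maximizes $z$. It therefore has smaller dimension than $\mathcal P(R)$.

**Example 1.** In the running example, the first polytope is the closed triangle. Projecting on $(1,2)$ removes *discard* and leaves the upper edge, whose relative interior is therefore realizable. Projecting next on $(1,0)$ removes *store*. Only *send* remains, so pruning deletes the initial state, and this branch contributes nothing.

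### 3.3 Computing the Decomposition

We now work on the unfolding, and *exponential* means at most $2^{\mathrm{poly}(N)}$. Call a map *easy* if a transducer computes it with $\mathrm{poly}(N)$ work space on read-only inputs of exponential length. By Theorem 1(4), arithmetic and Cramer's rule on data of exponential size are easy.

We use the following composition principle. A uniform composition of polynomially many easy maps is easy, provided that one fixed exponential bounds all intermediate lengths. Indeed, each intermediate bit can be recomputed when it is needed.

Restrictions and policies of the unfolding, written as explicit lists, have exponential length.

**Lemma 6.** Computing $\mathrm{Win}(E,T)$, the $E$-tourable sets and $\mathrm{prune}(R)$ is easy. The strategies of Lemma 1(ii) can be chosen with exponentially many modes.

*Proof.* Solve $G(E,T)$ by decreasing level. The vertices belonging to one layer are polynomially many. Edges leaving the layer go to higher levels, where the winner is known, so we redirect them to a winning or a losing sink. This is correct because the winning condition depends only on the tail of a play.

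By Theorem 1(3), processing one level is easy, and there are at most $N+1$ levels. Even wins by restarting the appropriate local strategy whenever the layer changes, which takes exponentially many modes.

Tourable sets are subsets of layers, so they can be enumerated and tested. Pruning then follows from Lemma 2. ∎

The next lemma is elementary geometry of hyperplane arrangements.

**Lemma 7.** Let $H\subseteq\mathbb Q^d$ be finite, with $1\le d\le\mathrm{poly}(N)$. An easy map computes a set $Z(H)\subseteq\mathbb Q^d$ of at most $(2(|H|+d)^{d}+1)^d$ vectors with the following properties.

(a) For every $w\in\mathbb R^d$, some $z\in Z(H)$ satisfies $\operatorname{sign}(h\cdot z)=\operatorname{sign}(h\cdot w)$ for all $h\in H$.

(b) Suppose $H=\{y-y':y,y'\in Y\}$ for a nonempty finite set $Y$. Then $\operatorname{ri}\operatorname{conv}Y$ is defined by the inequalities $z\cdot x\le\max_{y\in Y}z\cdot y$ for $z\in Z(H)$, made strict whenever $z$ is non-constant on $Y$.

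*Proof.* Add the unit vectors to $H$. For any $d-1$ vectors of $H$, form the vector of their signed maximal minors, and its negative. Let $Z(H)$ contain all sums of at most $d$ of these vectors, including the empty sum.

(a) The vectors with the same signs as $w$ form the relative interior of a pointed polyhedral cone $\Lambda$. Each extreme ray of $\Lambda$ is orthogonal to $d-1$ independent members of $H$, so one of the minor vectors generates it. The sum of $\dim\Lambda$ linearly independent such generators lies in $\operatorname{ri}\Lambda$.

(b) Points of the relative interior satisfy the system. Let $x\notin\operatorname{conv}Y$. Choose $w$ and a maximizer $y^*\in Y$ of $w$ with $w\cdot x>w\cdot y^*$. The point $y^*$ maximizes every vector in the cone $\Lambda$ of $w$. Since $w$ is a nonnegative combination of the generators of $\Lambda$, some generator $z$ has $z\cdot x>z\cdot y^*$. So $x$ violates the system.

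Finally, let $x$ lie on the relative boundary. Then $x$ maximizes some $w$ that is non-constant on $Y$. The vector $z$ from (a) has the same maximizers in $Y$, so $x$ violates the strict inequality for $z$. ∎

There can be doubly exponentially many policies, but exponentially many are enough.

**Lemma 8.** Given a pruned $R$, an easy map computes a list $L$ of exponentially many policies that contains a $w$-optimal policy for every $w\in\mathbb R^n$.

*Proof.* Let $W_k$ be the set of states of $W$ of level at least $k$. It is closed under $E$. For decreasing $k$, we construct a list $L_k$ of policies on $W_k$ such that, for every $w$, some $\tau\in L_k$ has $w\cdot y_\tau=v_w$ on $W_k$. The list $L_{m+1}$ contains only the empty policy, and we output $L=L_0$.

Fix $\tau\in L_{k+1}$. Let $X$ be the nonempty intersection of $W$ with a layer of level $k$. A *local choice* $\alpha$ on $X$ assigns a pair of $E$ or a stop instruction to each state of $X$, such that from each of these states the play almost surely stops or leaves $X$. This condition is a graph reachability test. There are at most $(N+2^N)^N$ local choices. Put
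$$Y_\tau(X,\alpha)=\sum_{s\in X}y_{\tau\cup\alpha}(s).$$
Let $H_\tau$ contain all differences $Y_\tau(X,\alpha)-Y_\tau(X,\beta)$, for all such $X$.

For each $z\in Z(H_\tau)$, extend $\tau$ by taking, on every $X$, the first local choice that maximizes $z\cdot Y_\tau(X,\cdot)$. The list $L_k$ consists of these extensions, for all $\tau\in L_{k+1}$.

For correctness, fix $w$ and take $\tau\in L_{k+1}$ with $w\cdot y_\tau=v_w$ on $W_{k+1}$. As in Lemma 3(b), $w\cdot y_{\tau\cup\alpha}\le v_w$ on $X$ for every $\alpha$. Equality holds when $\alpha$ is the restriction of a $w$-optimal policy, because both sides then solve the same nonsingular linear system on $X$.

Hence every maximizer of $w\cdot Y_\tau(X,\cdot)$ attains $v_w$ at all states of $X$. The vector $z$ of Lemma 7(a) selects such a maximizer on every $X$ simultaneously.

The size of $H_\tau$ has an exponential bound independent of $k$. So each of the at most $N+1$ levels multiplies the length of the list by a fixed exponential, and all lists are exponential. The lists store only policies. The vectors $y_{\tau\cup\alpha}(s)$ are recomputed by Cramer's rule from the transition probabilities, so they have exponential bit-size. Each step is easy, and the composition principle applies. ∎

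Put $Y(R)=\{y_\tau(s_\iota):\tau\in L\}$. Then $\operatorname{conv}Y(R)=\mathcal P(R)$, since the two sets have the same maximum in every direction. Computing $R^z$ for a rational $z$ is also easy, because a member of $L$ maximizing $\sum_{s\in W} z\cdot y_\tau(s)$ is $z$-optimal.

### 3.4 Proof of Theorem 2

**Algorithm 1.** Input: a restriction $R_*$ of the unfolding.

1. Let $\mathcal R_0=\{\mathrm{prune}(R_*)\}$ if $s_\iota\in W(R_*)$, and $\mathcal R_0=\emptyset$ otherwise.
2. For $i=0,\dots,n$ and every $R\in\mathcal R_i$:
   - Compute $Y(R)$ and its set $H$ of differences.
   - Output the system of Lemma 7(b) for $\operatorname{ri}\mathcal P(R)$.
   - For each $z\in Z(H)$ that is non-constant on $Y(R)$ and satisfies $s_\iota\in W(R^z)$, add $\mathrm{prune}(R^z)$ to $\mathcal R_{i+1}$.

*Item 1.* By Lemma 7(b), these directions $z$ meet the requirement for (1). The dimension drops from $\mathcal R_i$ to $\mathcal R_{i+1}$, so $\mathcal R_{n+1}$ is empty. By (1), the union of the output sets is $V(R_*)$.

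The number of children of a restriction has a fixed exponential bound, so all lists $\mathcal R_i$ are exponential. Only restrictions are passed between rounds, so bit-sizes do not accumulate. By Lemmas 6–8 and the composition principle, the algorithm runs in polynomial space. Take $R_*=R_0$.

*Item 2.* Count the thresholds as part of the input, and append them to each output system. Homogenize the system with an additional variable that is required to be positive. Feasibility is now the existence of a vector in $\mathbb R^{n+1}$ satisfying sign conditions on an exponential set $H$. By Lemma 7(a), it suffices to try all vectors of $Z(H)$. Hardness is Theorem 1(6), with $\Omega_0$ true.

*Item 3.* A lexicographic maximum cannot lie in a relatively open polytope of positive dimension. So the candidates are the output sets consisting of a single point $x$. For each candidate, each output system and each $i$, test as in item 2 whether the system has a solution $y$ with $y_i>x_i$ and $y_j=x_j$ for $j<i$. The candidate is the maximum exactly when all these tests fail. ∎

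## 4 Sure and $n$ Threshold Objectives with Finite Memory

> **Theorem 3.** Consider instances with visit objectives.
> 1. All three items of Theorem 2 hold for $\mathrm{Val}_{\rm fin}$ and finite-memory witnesses.
> 2. If a query has a finite-memory witness, then one with at most $2^{\mathrm{poly}(N)}D$ modes can be constructed.
> 3. If $\Omega_1,\dots,\Omega_n$ are reachability objectives and every $\sim_i$ is $\ge$ or $>$, then every query with a witness has a finite-memory witness.
> 4. For all $k,d\ge1$, there is a satisfiable query with sure parity, one sink target, $N=O(k)$ and $D=O(d)$, whose witnesses need more than $2^{k-1}d$ modes.

**Example 2.** In state $s$, action *try* leads to $s$ or $b$ with equal probability, and action *exit* leads to a sink $e$. State $b$ returns to $s$. Let $\Omega_0=\Box\Diamond\{b,e\}$ and $\Omega_1=\neg\Diamond\{e\}$. Trials in $\{s,b\}$ give $\mathrm{Val}=[0,1)$. A surely winning finite-memory strategy must exit after a bounded number of consecutive failures, so $\mathrm{Val}_{\rm fin}=\{0\}$.

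### 4.1 The Finite-Memory Value Set

Call a set *tourable* if it is $E$-tourable for the set $E$ of all pairs. Tourable sets are end components. Let $R_{\rm fin}$ be the restriction consisting of all pairs and all tourable sets.

**Lemma 9.** If a finite-memory strategy surely satisfies $\mathcal A$, then its limit set is almost surely tourable.

*Proof.* Almost surely, the induced finite Markov chain enters a bottom strongly connected component and visits all its states infinitely often. Let $C$ be the set of MDP states in this component. It is the limit set of an outcome, so $C\in\mathcal A$. From every state of the component, the strategy satisfies Lemma 1(ii) for $\mathrm{In}(C)$ and each $\{t\}\subseteq C$. ∎

**Lemma 10.** Let $R=(E,\mathcal C)$ be a pruned restriction of the unfolding in which all members of $\mathcal C$ are tourable. Let $Y(R)=\{y^1,\dots,y^J\}$, and let $x=\sum_j\lambda_jy^j$ be a convex combination with all $\lambda_j\ge t>0$. Then $x$ is the value of an admissible strategy with at most $2^{\mathrm{poly}(N)}(1+\log(1/t))$ modes.

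*Proof.* **A fallback.** Admissible strategies almost surely visit $\bigcup\mathcal C$ infinitely often, so $W(R)\subseteq\mathrm{Win}(E,\bigcup\mathcal C)$. Let $\varphi$ follow Lemma 1(ii) until it meets a member of $\mathcal C$, and then tour that member forever. It is admissible from every state of $W(R)$. By Lemma 6, it has exponentially many modes.

**A common continuation.** Fix an integer $B$. From time $B$ to time $2B$, record the set $M$ of visited states. A path meets at most $N+1$ layers, so $M$ has exponentially many possible values. At time $2B$, tour $M$ forever if $M\in\mathcal C$, and follow $\varphi$ otherwise.

Any strategy that uses $E$ for $2B$ steps and then continues in this way is admissible. Its value depends only on the joint law of the state and $M$ at time $2B$.

**Approximating the points $y^j$.** Let $\tau_j$ be a policy with $y_{\tau_j}(s_\iota)=y^j$. For the first $2B$ steps, let $\sigma_j$ follow $\tau_j$, and play uniformly in $\mathrm{In}(C)$ once $\tau_j$ has stopped with $C$. Afterwards it uses the common continuation. Put $z^j=\mathrm{val}(\sigma_j)\in\mathcal P(R)$.

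Let $\ell=N(N+1)$ and $q=(2^{-N}/N)^\ell$. From each state, $\tau_j$ has a path of length at most $\ell$ to a stop. From each state of $C$, the uniform walk has a path of length at most $\ell$ that covers $C$. Each such path has probability at least $q$.

If $\tau_j$ stops with $C$ by time $B$, and the walk covers $C$ between times $B$ and $2B$, then the limit set is almost surely $C$. Hence
$$\|z^j-y^j\|_\infty\le\varepsilon:=2(1-q)^{\lfloor B/\ell\rfloor}.$$

**Obtaining $x$ exactly.** Choose a basis of $\operatorname{span}\{y^j-y^1\}$ among these differences. By Cramer's rule, there is $\kappa\ge1$ of exponential bit-size such that the coordinates of every vector $e$ in the span have total absolute value at most $\kappa\|e\|_\infty$. Take $B=\ell\lceil\ln(2\kappa/t)/q\rceil$, so that $\kappa\varepsilon\le t$.

Let $u\in\mathbb R^n$. Let $j$ maximize $u\cdot y^j$, and put $\delta=u\cdot y^j-\min_k u\cdot y^k$. Since all weights are at least $t$, we have $u\cdot y^j-u\cdot x\ge t\delta$. Since $z^j-y^j$ lies in the span, we have $|u\cdot(z^j-y^j)|\le\kappa\varepsilon\delta\le t\delta$. Therefore $u\cdot z^j\ge u\cdot x$.

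As $u$ was arbitrary, $x\in\operatorname{conv}\{z^1,\dots,z^J\}$. So a mixture of the $\sigma_j$ has value $x$.

**Removing the initial random choice.** We use the argument of Derman and Strauch [11]. At each time $k<2B$, choose each action with its conditional probability under the mixture, given the current state and the current record $M$. By induction on $k$, the joint law of the state and the record is unchanged. Only pairs of $E$ are used.

The new strategy is therefore admissible and has value $x$. Its memory consists of a counter up to $2B$, the record, and the modes of the continuation. Since $B\le2^{\mathrm{poly}(N)}(1+\log(1/t))$, the bound follows. ∎

### 4.2 Reachability Thresholds

A limit instance is *state-based* if there is a map $g$ on states such that $f(C)=g(s)$ for all end components $C$ and all $s\in C$. If $\Omega_1,\dots,\Omega_n$ are reachability objectives, the unfolding is state-based, with $g$ indicating the targets visited so far.

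A set $T$ of states *represents* a restriction $(E,\mathcal C)$ if, for every $E$-component $C\in\mathcal A$, we have $C\in\mathcal C$ exactly when $C$ meets $T$. The set of all states represents $R_0$.

**Lemma 11.** Suppose that $T$ represents $R=(E,\mathcal C)$ in a state-based instance.

(a) $W(R)=\mathrm{Win}(E,T)$, and each of these states has a finite-memory admissible strategy.

(b) $T$ represents $\mathrm{prune}(R)$.

(c) If $R$ is pruned and $(w,v)$ is a bound, then $T'=\{s\in T\cap W(R):v(s)=w\cdot g(s)\}$ represents $R^{w,v}$.

*Proof.* (a) By Theorem 1(1), a strategy that uses $E$ and surely satisfies $\mathcal A$ is admissible exactly when it almost surely visits $T$ infinitely often. Apply Lemma 1.

(b) A component for the pruned set of pairs is an $E$-component contained in $W(R)$. It belongs to the pruned family exactly when it belongs to $\mathcal C$.

(c) A component $C\in\mathcal A$ for the tight pairs is an $E$-component, so both $v$ and $g$ are constant on it. It belongs to the projected family exactly when it meets $T$ and $v=w\cdot g$ on $C$. This says that it meets $T'$. ∎

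### 4.3 Proof of Theorem 3

*Item 1.* Lemma 9 gives $\mathrm{Val}_{\rm fin}\subseteq V(R_{\rm fin})$. Run Algorithm 1 on $R_{\rm fin}$, which is computable by Lemma 6. All restrictions $R$ that it produces have only tourable sets in their families. By Theorem 1(5) and Lemma 10, each $\operatorname{ri}\mathcal P(R)$ is contained in $\mathrm{Val}_{\rm fin}$. Thus
$$\mathrm{Val}_{\rm fin}=V(R_{\rm fin}).$$
The algorithms of Section 3.4 apply unchanged. Hardness follows from Theorem 1(6) and item 3 below.

*Item 2.* Choose $R$ produced from $R_{\rm fin}$ such that $\operatorname{ri}\mathcal P(R)$ contains a point meeting the thresholds. Maximize $t$ subject to the following constraints: $\lambda_j\ge t\ge0$, $\sum_j\lambda_j=1$, and $\sum_j\lambda_jy^j$ meets the thresholds, the strict ones with margin at least $t$.

The optimum is positive by Theorem 1(5), and it is attained at a vertex. The constraint matrix has exponential size and does not depend on the $p_i$. Cramer's rule therefore gives $\log(1/t)\le2^{\mathrm{poly}(N)}D$. Apply Lemma 10, all of whose steps are effective for rational $x$.

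*Item 3.* We show that each $x\in\mathrm{Val}$ is componentwise below a point of $\mathrm{Val}_{\rm fin}$. We have $x\in\operatorname{ri}\mathcal P(R)$ for some $R=(E,\mathcal C)$ produced from $R_0$. By Lemma 11, every state of $W(R)$ has a finite-memory admissible strategy.

Let $\mathcal C'$ consist of the tourable members of $\mathcal C$, and let $V'=V(E,\mathcal C')$. This set is convex and is contained in $\mathcal P(R)\cap V(R_{\rm fin})$. By Lemma 9, it contains the values of all finite-memory strategies admissible for $R$, so it is nonempty.

Follow a policy $\tau$ until it stops or $B$ steps have passed, and then switch to a finite-memory admissible strategy. Visited targets remain visited. So each coordinate of the value is at least that of $y_\tau(s_\iota)$, minus the probability of not stopping in time. Let $B\to\infty$. By compactness and convexity, every point of $\mathcal P(R)$ is below a point of $\operatorname{cl}V'$.

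Pick $z\in\operatorname{ri}V'$. Since $x\in\operatorname{ri}\mathcal P(R)$, we can write $x=\varepsilon z+(1-\varepsilon)y$ with $y\in\mathcal P(R)$ and $0<\varepsilon<1$. Choose $y'\in\operatorname{cl}V'$ with $y'\ge y$. Then $\varepsilon z+(1-\varepsilon)y'\ge x$. By Theorem 1(5), this point lies in $V'\subseteq\mathrm{Val}_{\rm fin}$.

*Item 4.* Take a state $s$ of priority 1 and two sinks of priority 0. Action $a$ moves to the target sink with probability $2^{-k}$ and otherwise stays in $s$. Action $b$ moves to the other sink. Require sure parity and probability at least $1-2^{-d}$ of reaching the target. Playing $a$ sufficiently often and then $b$ is a witness.

Let $q_0,q_1,\dots$ be the modes of a finite-memory witness along $s^\omega$. Since $s^\omega$ is not an outcome, there is a first time $r$ at which $a$ has probability zero. The modes $q_0,\dots,q_r$ are distinct, because a repetition would make $q_r$ occur earlier.

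The target is missed with probability at least $(1-2^{-k})^r\ge4^{-r2^{-k}}$. This must be at most $2^{-d}$, so $r\ge2^{k-1}d$. ∎

## 5 Sure Parity and $n$ Sink Reachability Thresholds

We return to the setting of [5]. Here a single branch of the decomposition is enough, and linear programming finds it. We allow all five comparisons and do not assume that the MDP is clean.

> **Theorem 4.** Let $\Omega_0$ be a parity objective, and let $\Omega_i=\Diamond F_i$ for $1\le i\le n$, where each $F_i$ consists of sinks. Whether a query has a witness is decidable in polynomial time with $O(|S|\,|Act|)$ calls to a parity game solver.

Parity games are in NP ∩ coNP, and this class is closed under polynomial-time Turing reductions [9]. So the problem is in NP ∩ coNP. The recent preprint [23] gives a deterministic polynomial-time algorithm for parity games, building on work that it attributes to OpenAI. With that algorithm, the problem is in PTIME.

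No unfolding is needed in this section. The MDP itself is a state-based limit instance, with $f(C)_i=1$ if and only if $C\subseteq F_i$, and $g(s)_i=1$ if and only if $s\in F_i$. We store each restriction as $E$ together with a representing set $T$.

Call $w$ *compatible* if $w_i\ge0$ for all lower thresholds and $w_i\le0$ for all upper thresholds. Call it *sharp* if $w_i\ne0$ for some strict threshold. If $x$ meets the thresholds and $w$ is compatible, then $w\cdot x\ge w\cdot p$. The inequality is strict if $w$ is also sharp.

**Algorithm 2.** Start with $R=R_0$ and $T=S$, and repeat:

1. If $s_\iota\notin\mathrm{Win}(E,T)$, return *false*. Otherwise prune $R$.
2. Let $\mathcal K$ be the cone of bounds $(w,v)$ with $w$ compatible and $v(s_\iota)\le w\cdot p$.
3. If some $(w,v)\in\mathcal K$ has $w$ sharp or $v(s_\iota)<w\cdot p$, return *false*.
4. If every element of $\mathcal K$ makes all of (B1) and (B2) tight, return *true*.
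5. Otherwise choose $(w,v)\in\mathcal K$ with a strict inequality. Replace $R$ by $R^{w,v}$, and $T$ by the set $T'$ of Lemma 11(c).

### 5.1 Proof of Theorem 4

*The answer false is correct.* We maintain that every witness is admissible for the current restriction. This holds for $R_0$ and is preserved by pruning. With Lemma 11(a), it justifies step 1. For a witness $\sigma$ and $(w,v)\in\mathcal K$, Lemma 4 gives
$$w\cdot p\le w\cdot\mathrm{val}(\sigma)\le v(s_\iota)\le w\cdot p.$$
All three are therefore equalities, which justifies step 3. By Lemma 4, $\sigma$ remains admissible after step 5.

*The answer true is correct.* Suppose the algorithm returns *true*, but no point of $\operatorname{ri}\mathcal P(R)$ meets the thresholds. Let $y^j$ range over the vectors $y_\tau(s_\iota)$ of all policies. Then the homogeneous system
$$\lambda_j>0\ \text{ for all }j,\qquad \sum_j\lambda_j(y^j_i-p_i)\sim_i0\ \text{ for all }i$$
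is infeasible. Motzkin's transposition theorem [20, §7.8] gives a compatible $w$ with $w\cdot y^j\le w\cdot p$ for all $j$, such that $w$ is sharp or one of these inequalities is strict.

Then $(w,v_w)\in\mathcal K$. Step 3 did not reject, so $w$ is not sharp and $v_w(s_\iota)=w\cdot p$. Hence $w\cdot y^j<v_w(s_\iota)$ for some $j$. By Lemma 3(b), some inequality of the bound $(w,v_w)$ is strict, contrary to step 4.

So a point of $\operatorname{ri}\mathcal P(R)$ meets the thresholds, and Lemma 5 provides a witness.

*Number of rounds.* If (B1) is strict for a pair, step 5 removes that pair from $E$. If (B2) is strict for $C$, it removes the nonempty set $C\cap T$ from $T$. There are thus $O(|S|\,|Act|)$ rounds.

*Cost of a round.* The game $G(E,T)$ becomes a parity game of polynomial size by storing the largest priority seen since the last mark. A marked round emits the stored priority plus 2 and resets the store. Every other round emits priority 1.

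The inequalities (B2) read $v(s)\ge w\cdot g(s)$ for $s\in\bigcup\mathcal C$. To compute this union, take for each even priority $c$ the maximal $E$-components among the states of priority at most $c$. Keep those that contain a state of priority $c$ and meet $T$. These belong to $\mathcal C$, and every member of $\mathcal C$ lies in one of them.

So $\mathcal K$ has a description of polynomial size. Since it is a cone, we can test whether a given inequality can be strict by requiring slack at least 1. Steps 3–5 thus solve polynomially many linear programs. Only $E$ and $T$ pass to the next round, so bit-sizes do not grow. ∎

## 6 Conclusion and Future Work

For Boolean combinations of reachability and Büchi conditions, the set of vectors realizable under a sure objective is computable in polynomial space, both with and without the restriction to finite memory. This settles the extensions to non-sink targets and to multiple parity thresholds raised in [5], with matching hardness for non-sink targets. For the sink problem of [5], polynomially many parity games suffice, and for its lower thresholds the memory is linear in their bit-size.

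We have not determined the best polynomial in the exponent of the memory bound. Our arguments also rely on convexity, so they do not cover deterministic strategies.
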